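\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bT}{\mathbf T}
\newcommand{\sN}{\mathsf N}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\veps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Lower Bounds for Tensor Power Iteration and All Tensor--Vector Methods on Random Overcomplete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most practical algorithms for tensor decomposition access the tensor through tensor--vector products. We study how many products are needed to find one component of a random symmetric tensor of rank $k$ in dimension $d$. For order four and $d^{3/2}\ll k\ll d^2$, Wu and Zhou proved that randomly initialized power iteration needs about $k^{2/3}/d$ steps.

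We raise this bound to $k^{-o(1)}\min\{k^2/d^2,\sqrt k\}$ for $d\le k\le d^2$. Our bound holds at every order $p\ge3$, and for every algorithm that makes adaptive tensor--vector queries, with exact answers and unlimited computation. Below this number of queries, no algorithm finds a vector that is asymptotically better correlated with a component than a random guess. For $p\ge5$ we give an algorithm with $\widetilde O(k^2/d^2)$ queries, so at these orders the exponent is optimal for $k\le d^{4/3}$.

The main ingredient is a Schatten norm inequality for tensor contractions. It turns the rank-one structure of the queries into control of the iterates, however ill-conditioned the queries are.
\end{abstract}

\tableofcontents

\section{Introduction}

A symmetric tensor of order $p$ has symmetric rank at most $k$ if it is a linear combination of $k$ tensors of the form $a^{\otimes p}$. Recovering the vectors $a$ is the computational step behind the method of moments for many latent variable models \cite{AGH}. We consider the random model
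\begin{equation}\label{eq:model}
\bT=\sum_{i=1}^k a_i^{\otimes p},\qquad a_1,\dots,a_k\ \text{i.i.d.}\ \sN(0,I_d/d),
\end{equation}
in the overcomplete regime $k\gg d$.

For $p=4$, sum-of-squares and spectral algorithms decompose $\bT$ in polynomial time for $k$ almost as large as $d^2$ \cite{MSS,HSS}. These algorithms work with very large matrices, and in practice one prefers iterations on vectors. The simplest is tensor power iteration,
\begin{equation}\label{eq:PI}
x_{t+1}=\frac{\sqrt d\;\bT(I,x_t,\dots,x_t)}{\|\bT(I,x_t,\dots,x_t)\|},\qquad
\bT(I,x,\dots,x)=\sum_{i=1}^k\ip{a_i,x}^{p-1}a_i .
\end{equation}
Wu and Zhou \cite[Theorem 3.1]{WZ} proved that it is slow. If $p=4$ and $d^{3/2}\ll k\ll d^2$, then from a random start, with high probability, $\max_i|\ip{a_i,x_t}|\le\veps\sqrt d$ throughout the first $o\big((\log k)^{-1/3}k^{2/3}/d\big)$ steps, for each fixed $\veps>0$.

Their proof shows that the iterates remain near the starting point during this time. It therefore leaves open what happens once they move. It also leaves open whether momentum, averaging, restarts or some cleverer use of the same products could be much faster.

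\subsection{Main results}

We prove a polynomially larger bound that covers all such methods. A \emph{query} is an evaluation of the vector $\bT(I,x,\dots,x)$ at a point $x$ chosen by the algorithm.

\begin{thm}[Lower bound, informal, see Theorem \ref{thm:lower}]
Let $p\ge3$ and $k\asymp d^c$ with $c\in(1,2)$. Fix $\gamma<\min\{2c-2,\ c/2\}$. With high probability, an algorithm that makes $d^\gamma$ adaptive queries finds no component of $\bT$. In particular, this holds for $d^\gamma$ steps of randomly initialized power iteration.
\end{thm}

\begin{center}
\begin{tabular}{l|c|c}
 & \cite[Theorem 3.1]{WZ} & Theorem \ref{thm:lower}\\ \hline
steps, $1<c\le4/3$ & no bound & $d^{2c-2-o(1)}$\\
steps, $4/3<c\le3/2$ & no bound & $d^{c/2-o(1)}$\\
steps, $3/2<c<2$ & $d^{2c/3-1-o(1)}$ & $d^{c/2-o(1)}$\\
bound on $|\ip{a_i,x_t}|$ & $\veps\sqrt d$ & $O(\sqrt{\log k})$\\
algorithms & power iteration & all query algorithms
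\end{tabular}
\end{center}
Remarks in \cite{WZ} also state extensions to other even orders and to projected gradient descent. Odd orders are left open there.

\begin{thm}[Matching algorithm, informal, see Theorem \ref{thm:upper}]
Let $p\ge5$ and $k\asymp d^c$ with $c\in(1,2)$. One component can be found in polynomial time with $d^{2c-2+o(1)}$ queries. Hence the query complexity is $(k/d)^{2+o(1)}$ when $c\le4/3$.
\end{thm}

\noindent{\bf Related work.}
Power iteration is known to converge from a suitably correlated start \cite{AGJ15,AGJ17}. For ranks above $d^{p/2}$, Wein \cite{Wein} proves hardness for low-degree polynomials in a closely related model, and Jha, Mazzali and Xu \cite{JMX} give subexponential algorithms at orders three and four. For iteration counts in model \eqref{eq:model} at the ranks considered here, \cite{WZ} is the best published lower bound we know.

Query lower bounds are known for matrices \cite{SER,BHSW} and for noisy low-rank sensing \cite{KW}. For tensor PCA, Wu and Zhou \cite{WZ24} analyze power iteration sharply. Khoury \cite{Kho} determines the tensor--vector query complexity of cubic tensor PCA, which is the closest result in our oracle model. In tensor PCA a single spike is hidden by an additive Gaussian tensor, and likelihood ratios are explicit. In \eqref{eq:model} each component is hidden only by the other components.

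\medskip
\noindent{\bf Proof technique.}
As in \cite{BM,WZ}, we start with Gaussian conditioning. It expresses the overlaps with a given component as a polynomial of a Gaussian vector, of degree exponential in the number of queries. The main step shows that this polynomial is very close to one of bounded degree. For this we use a norm built from the Schatten $4/3$ norms of all flattenings of the Hermite coefficients. The norm behaves well under composition, and it is small for sums of few rank-one terms.

We must also show that the algorithm cannot single out a component using the exact scalars it observes. Here we follow the principle, from adaptive data analysis \cite{DFH}, that insensitivity to one sample prevents overfitting. Since the answers carry no noise, we obtain insensitivity by moving the other samples.

\medskip
\noindent{\bf Organization.}
Section \ref{sec:prelim} defines the query model and states the conditioning lemma. Section \ref{sec:overview} states the theorems and outlines the argument. Section \ref{sec:concl} lists open problems. Full proofs are in the appendices.

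\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $A\in\R^{k\times d}$ have rows $a_i^\top$, and put $q=p-1$. Powers of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The operator and Schatten norms are $\|\cdot\|_\op$ and $\|\cdot\|_{S_r}$. The projection onto the orthogonal complement of a list $V$ of vectors is $\Pi_V^\perp$.

We call the indices of a tensor its \emph{legs}. A \emph{flattening} is the matrix obtained by dividing the legs into row legs and column legs; either class may be empty. Norms in $L^2$ refer to standard Gaussian measure. ``With high probability'' means with probability $1-o(1)$ as $k\to\infty$. Constants $C$ may depend on $p$, on the exponent $\eta$ below and on fixed degree bounds. We always take $k$ large in terms of these.

\subsection{Tensor--vector queries}
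An algorithm with $Q$ queries chooses $x_1,\dots,x_Q\in\R^d$ of norm $\sqrt d$. After choosing $x_t$ it receives
\[
\bT(I,x_t,\dots,x_t)=A^\top f_t,\qquad f_t=(Ax_t)^q .
\]
Each $x_t$ is a Borel function of the earlier answers and of a random seed independent of $A$. We regard the output of the algorithm as its last query. Iteration \eqref{eq:PI}, started independently of $A$, is an example. By polarization, a general product $\bT(I,u_1,\dots,u_q)$ costs at most $2^q$ queries.

\subsection{Intuition behind the quadratic bound}
This subsection is heuristic and is not used in the proofs. Let $\delta=k/d$. A query evaluates a feature $\phi(a_i)$ at each component and returns $\sum_i\phi(a_i)a_i$. After normalization, the overlap of the new direction with $a_i$ is a standard Gaussian plus $\delta^{-1/2}\phi(a_i)$. About $\delta$ answers must therefore be pooled to store a feature above the noise. Using the stored feature in a new contraction takes a sum of $\delta$ rank-one terms. Storing an updated feature thus takes $\delta$ contractions of $\delta$ queries each. With far fewer than $\delta^2$ queries, the algorithm should be unable to sharpen a feature repeatedly until it selects one component.

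\subsection{Gaussian conditioning}
The next lemma adapts the conditioning lemma of \cite{WZ} to an arbitrary algorithm. Let $n=2Q\le d$. Take independent vectors $g_1,\dots,g_n\sim\sN(0,I_k)$ and $h_1',\dots,h_Q'\sim\sN(0,I_d)$.

\begin{lem}[Gaussian conditioning]\label{lem:cond}
The law of $(x_t,Ax_t)_{t\le Q}$ is produced by the following process. It constructs orthonormal $e_1,\dots,e_n\in\R^d$ and vectors $Y_1,\dots,Y_n\in\R^k$.

In round $t$, given $x_t$, choose $e_{2t-1}$ so that $x_t\in\operatorname{span}(e_1,\dots,e_{2t-1})$. Let $\hat x_t\in\R^n$ be the coordinate vector of $x_t/\sqrt d$, padded with zeros. Set
\[
Y_{2t-1}=\Pi^\perp_{f_1,\dots,f_{t-1}}g_{2t-1},\qquad Ax_t=\sum_{s<2t}\hat x_t(s)Y_s,\qquad f_t=(Ax_t)^q .
\]
Let $f_t^\perp=\Pi^\perp_{f_1,\dots,f_{t-1}}f_t$, and let $\hat f_t=f_t^\perp/\|f_t^\perp\|$, with $\hat f_t=0$ if $f_t^\perp=0$. Put $h_t=\Pi^\perp_{e_1,\dots,e_{2t-1}}h_t'$. Give the algorithm the answer
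\[
d^{-1/2}\Big(\sum_{s<2t}\ip{Y_s,f_t}e_s+\|f_t^\perp\|h_t\Big),
\]
and set $e_{2t}=h_t/\|h_t\|$ and $Y_{2t}=\|h_t\|\hat f_t+\Pi^\perp_{f_1,\dots,f_t}g_{2t}$.
\end{lem}

The proof is in Appendix \ref{app:cond}.

\section{Proof overview}\label{sec:overview}

\begin{thm}\label{thm:lower}
Fix $p\ge3$ and $\eta\in(0,1)$. Let $k,d\to\infty$, and suppose that
\begin{equation}\label{eq:Q}
1\le Q\le k^{-\eta}\min\Big\{\frac{k^2}{d^2},\ \sqrt k,\ d\Big\}.
\end{equation}
For every algorithm with $Q$ queries and every deterministic nonempty set $R\subseteq[Q]$, with probability at least $1-C/\sqrt{\log k}$,
\[
\max_{t\in R}\ \max_{i\in[k]}|\ip{a_i,x_t}|\le\sqrt{2\log(k|R|)} .
\]
\end{thm}

\begin{rem}
A rescaled component $x=\sqrt d\,a_i/\|a_i\|$ has $\ip{a_i,x}\approx\sqrt d$. Taking $R=[Q]$ shows that no query is close to a component. Taking $R=\{Q\}$ bounds the overlap of the output by $\sqrt{2\log k}$. A vector independent of $\bT$ already attains $(1-o(1))\sqrt{2\log k}$.
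\end{rem}

\begin{rem}
For $d^{3/2}\le k\le d^2$ the minimum in \eqref{eq:Q} is $k^{1/2}$, whereas $k^{2/3}/d\le k^{1/6}$. So Theorem \ref{thm:lower} contains \cite[Theorem 3.1]{WZ} and at least triples its exponent. The term $d$ in \eqref{eq:Q} matters only when $k>d^2$.
\end{rem}

\begin{thm}\label{thm:upper}
Fix $p\ge5$ and let $d\le k\le d^2/(\log d)^{14}$. There is a polynomial-time algorithm with $O\big((k/d)^2(\log k)^{30}\big)$ queries whose output $x$, of norm $\sqrt d$, satisfies $\max_i|\ip{a_i,x}|\ge(1-o(1))\sqrt d$ with high probability.
\end{thm}

The proof is in Appendix \ref{app:upper}.

\begin{rem}
The algorithm uses its answers only through $\widetilde O(k)$ linear functionals of $\bT$. An argument that treats each query as $d$ arbitrary linear measurements therefore cannot give more than $\widetilde O(k/d)$ when $p\ge5$. Theorem \ref{thm:lower} has to use the fact that queries have rank one.
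\end{rem}

\subsection{Proof sketch of Theorem \ref{thm:lower}}
In Lemma \ref{lem:cond}, let $Z_i=(g_1(i),\dots,g_n(i))$. These rows are i.i.d.\ $\sN(0,I_n)$. The vector $(Y_1(i),\dots,Y_n(i))$ solves a triangular system
\[
y=Z_i+\psi(y),\qquad \psi=K\phi,\qquad \|K\|_\op\lesssim\sqrt{d/k}.
\]
The coordinates of $\phi$ come from orthonormalizing the functions $\ip{\hat x_t,y}^q$ over the $k$ rows.

\medskip
\noindent{\bf Solving the system.} We define a norm $[\,\cdot\,]$ on polynomial maps. If $[\psi]$ is polynomially small, a bounded number of fixed-point iterations solves the system to any prescribed polynomial accuracy. Each overlap $\ip{\hat x_t,y}$ is then nearly Gaussian for a fresh row.

\medskip
\noindent{\bf Upper bounding $[\psi]$.} All flattenings of the Hermite coefficients of $\phi$ have rank at most $Q$. As long as the earlier coordinates of $\psi$ have small norm, this gives $[\phi]\lesssim Q^{1/4}$, up to a small power of $k$. Hence $[\psi]$ is about $Q^{1/4}\sqrt{d/k}$ at most, which is small when $Q\ll k^2/d^2$. The estimate does not deteriorate from round to round.

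\medskip
\noindent{\bf Removing the dependence on the data.} The map $\psi$ depends on the rows through $O(Q^2)$ adaptively chosen empirical sums. When $Q^2\ll k$, deleting a row can be compensated exactly by a small displacement of other rows. Each actual row therefore behaves like a fresh one.

\section{Conclusion}\label{sec:concl}
Finding a component of a random overcomplete tensor with $k\le d^2$ takes $k^{-o(1)}\min\{k^2/d^2,\sqrt k\}$ tensor--vector products, for power iteration and for every other algorithm. The exponent is optimal for $p\ge5$ and $k\le d^{4/3}$.

We do not claim optimality for $p\in\{3,4\}$ or for larger $k$. The term $\sqrt k$ arises only when we remove the dependence on the data, and it may be improvable. Our results also do not decide whether power iteration finds a component after a larger polynomial number of steps.

\appendix

\section{Analysis of adaptive queries: Proof of Theorem \ref{thm:lower}}\label{app:main}

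Throughout, $n=2Q\le k$ and $\veps=k^{-\eta/10}$.

For a tensor $\Phi$, let $\|\Phi\|_*$ be the largest $S_{4/3}$ norm of a flattening of $\Phi$. This norm is invariant under permutations of the legs, and $\|\Phi\|_*\ge\|\Phi\|$. A tensor-valued polynomial $F$ on $\R^n$ has Hermite coefficients $F^{(j)}=\E[\nabla^jF(Z)]/j!$, where $Z\sim\sN(0,I_n)$. The tensor $F^{(j)}$ has the legs of $F$ and $j$ further legs. For such $F$, and for a vector-valued polynomial $v$, define
\[
\|F\|_*=\sum_j\|F^{(j)}\|_*,\qquad [v]=\sup_{\|B\|\le1}\|Bv\|_* .
\]
The supremum is over matrices with any number of rows and Frobenius norm at most one. A \emph{field} is a polynomial map $\R^n\to\R^n$. For bounded degrees, the definitions give
\begin{equation}\label{eq:basic}
\|F\|_{L^2}\le C\|F\|_*,\qquad \|\nabla F\|_*\le C\|F\|_*,\qquad [Kv]\le\|K\|_\op[v],
\end{equation}
and $\|v\|_*\le\sqrt n\,[v]$ for a field.

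The first lemma is the key estimate. Its constants do not depend on $n$.

\begin{lem}\label{lem:comp}
Let $F$ be a tensor-valued polynomial and let $v,v'$ be fields, all of bounded degree.
\begin{enumerate}
\item[(a)] If $F\cdot v$ is the contraction of one leg of $F(Z)$ with $v(Z)$, then $\|F\cdot v\|_*\le C\|F\|_*[v]$.
\item[(b)] If $[v],[v']\le1$, then $\|F\circ(\id+v)-F\circ(\id+v')\|_*\le C\|F\|_*[v-v']$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:rank}
Let $F$ and $v$ be as above, with $[v]\le2\veps$. If every flattening of every $F^{(j)}$ has rank at most $r$, then
\[
\|F\|_*\le Cr^{1/4}\|F\circ(\id+v)\|_{L^2}.
\]
\end{lem}

Next we define what it means to have approximately bounded degree. Let $\mathcal W$ be a finite-dimensional space of real polynomials on $\R^n$ containing the constants. We call it \emph{$L$-tame} if there exist
\begin{itemize}
\item an injective linear map $w\mapsto\tilde w$ from $\mathcal W$ to the polynomials of degree at most $L$, fixing constants, and
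\item a Borel set $\cG$ of Gaussian measure at least $1-k^{-30}$,
\end{itemize}
such that
\begin{equation}\label{eq:tame}
\|\nabla^r(w-\tilde w)(Z')\|\le k^{-2}\|\tilde w\|_{L^2}
\qquad(w\in\mathcal W,\ \ 0\le r\le3,\ \ \operatorname{dist}(Z',\cG)\le1).
\end{equation}
A subspace containing the constants inherits this property.

A field $\psi$ is \emph{triangular} if $\psi_s(y)$ depends only on $y_1,\dots,y_{s-1}$. Then $y=Z+\psi(y)$ has a unique solution $y(Z)$, over $\R$ and over $\mathbb C$, and $Z\mapsto y(Z)$ is a polynomial bijection.

\begin{lem}\label{lem:tame}
There is $L=L(p,\eta)$ with the following property. Let $\psi$ be a triangular field of degree at most $q$ with $[\psi]\le\veps$. Then there is a field $v$ of degree at most $L$, with $[v]\le2\veps$, such that
\[
\mathcal W_\psi=\{P\circ y:\ \deg P\le2q\}
\]
is $L$-tame under the map $P\circ y\mapsto P\circ(\id+v)$. Both $v$ and $\cG$ can be chosen in a Borel way from $\psi$.
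\end{lem}

Finally, consider an \emph{analyst} who studies i.i.d.\ samples $Z_1,\dots,Z_k\sim\sN(0,I_n)$. It adaptively chooses polynomials $w_t$ and receives the exact sums $\sum_iw_t(Z_i)$. At some point it stops and outputs a set $\cA\subseteq\R^n$. It may use independent randomness. All its choices, including the witnesses for tameness below, are Borel and are defined for every sequence of real answers.

\begin{lem}\label{lem:hide}
Fix $L$. Suppose that, for every sequence of answers, the analyst asks for at most $k^{1-\eta}$ sums, each space $\operatorname{span}(1,w_1,\dots,w_t)$ is $L$-tame, and $\cA$ has Gaussian measure at most $\pi$. Then
\[
\P(Z_i\in\cA)\le C(\pi+k^{-6})\qquad\text{for every }i\in[k].
\]
\end{lem}

We now prove the theorem from these lemmas, working with the process of Lemma \ref{lem:cond}.

\medskip
\noindent{\bf Step 1. An analyst that simulates the algorithm.}
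Put $Z_i=(g_s(i))_{s\le n}$ and $Y(i)=(Y_s(i))_{s\le n}$. Then $f_t(i)=\ip{\hat x_t,Y(i)}^q$. Gram--Schmidt gives
\begin{equation}\label{eq:frame}
\sqrt k\,\hat f_t(i)=\phi_t(Y(i)),\qquad \phi_t\in\operatorname{span}\{\ip{\hat x_r,\cdot}^q:\ r\le t\}.
\end{equation}
The coefficients are determined by the Gram matrix of $f_1,\dots,f_t$, and $\phi_t$ involves only the first $2t-1$ coordinates. Lemma \ref{lem:cond} now reads
\[
Y(i)=Z_i+\psi(Y(i)),\qquad\psi=K\phi,\qquad
K_{sr}=\frac{\|h_r\|\mathbf 1_{s=2r}-\ip{\hat f_r,g_s}\mathbf 1_{s\ge2r}}{\sqrt k}.
\]
The field $\psi$ is triangular. Let $\psi^{\le s}$ keep its first $s$ coordinates and set the others to zero.

The analyst holds the seed of the algorithm and the vectors $h_t'$. In round $t$ it does the following.
\begin{enumerate}
\item It obtains $x_t$, asks for $\ip{\hat f_r,g_{2t-1}}$ for $r<t$, and computes $\psi_{2t-1}$.
\item It asks for $\ip{f_r,f_t}$ for $r\le t$ and for $\ip{Y_s,f_t}$ for $s<2t$. From these it computes $\phi_t$ and the answer to $x_t$.
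\item It asks for $\ip{\hat f_r,g_{2t}}$ for $r\le t$, and computes $\psi_{2t}$.
\end{enumerate}
It \emph{aborts} as soon as a new coordinate makes $[\psi^{\le s}]>\veps$. It also stops, and outputs the empty set, if a reported Gram matrix is not positive semidefinite. This never happens with true answers.

There are at most $5Q^2\le k^{1-\eta}$ requests, each of the form $\sum_iw(Z_i)$. Suppose the current field is $\psi^{\le s}$, with solution $y$. All requests so far belong to $\mathcal W_{\psi^{\le s}}$. Indeed, each is a product of two factors. Each factor is either a polynomial of degree at most $q$ in $y_1,\dots,y_s$, or a coordinate of $Z=y-\psi^{\le s}(y)$. Since $[\psi^{\le s}]\le\veps$, Lemma \ref{lem:tame} gives the tameness required by Lemma \ref{lem:hide}, for every sequence of answers.

\medskip
\noindent{\bf Step 2. The analyst rarely aborts.}
We first bound $K$. Let $N_{sr}=\ip{\hat f_r,g_s}\mathbf 1_{s\ge2r}$. Given the seed, the $h_t'$ and $g_1,\dots,g_{s-1}$, row $s$ of $N$ is a centered Gaussian with covariance at most $I$. So $u^\top Nu'$ is $1$-subgaussian for fixed unit vectors $u,u'$. A union bound over $1/4$-nets gives $\P(\|N\|_\op>2\sqrt d)\le9^{3Q}e^{-d/2}$. Also $\max_t\|h_t\|\le2\sqrt d$ except with probability $Qe^{-\Omega(d)}$. As $d\ge Qk^\eta$, with probability $1-O(1/k)$ we have
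\begin{equation}\label{eq:K}
\|K\|_\op\le4\sqrt{d/k}.
\end{equation}

Suppose the analyst aborts at coordinate $s$, and the first $s$ rows of $K$ satisfy \eqref{eq:K}. Write $\phi=(\phi_r)_{r\le s/2}$. By \eqref{eq:basic}, $[\phi]>\veps\sqrt{k/d}/4$. Let $y$ and $v$ be given by Lemma \ref{lem:tame} for $\psi^{\le s-1}$, and put
\[
\sigma=\max_{\|u\|=1}\|\ip{u,\phi}\circ(\id+v)\|_{L^2}.
\]
By \eqref{eq:frame}, for any matrix $B$ the coefficient $(B\phi)^{(j)}$ has the form $\sum_{r\le s/2}b_r\otimes\hat x_r^{\otimes j}$. All its flattenings have rank at most $Q$. Moreover $\|B\phi\circ(\id+v)\|_{L^2}\le\sigma\|B\|$. Lemma \ref{lem:rank} therefore gives $[\phi]\le CQ^{1/4}\sigma$. Using \eqref{eq:Q},
\[
\sigma\ge\frac{\veps\sqrt{k/d}}{CQ^{1/4}}\ge\frac{k^{\eta/4-\eta/10}}{C}\ge\frac1\veps .
\]
In this situation let the analyst take a maximizing $u$ and output
\[
\cA=\{Z:\ |\ip{u,\phi(y(Z))}|\le2\}.
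\]
In all other situations it outputs the empty set. By \eqref{eq:tame}, on $\cA\cap\cG$ we have $|\ip{u,\phi}\circ(\id+v)|\le3\veps\sigma$. By Lemma \ref{lem:CW}, $\cA$ has Gaussian measure $O(\veps^{1/L})$.

With true answers, however,
\[
\frac1k\sum_i\ip{u,\phi(y(Z_i))}^2=\Big\|\sum_ru_r\hat f_r\Big\|^2\le1 .
\]
Here we used that $\phi$ involves only coordinates before $s$, where $y(Z_i)$ agrees with $Y(i)$. So $\cA$ contains at least $3k/4$ of the samples. Averaging Lemma \ref{lem:hide} over $i$ shows that this situation has probability $O(\veps^{1/L})$. Together with \eqref{eq:K}, the probability of aborting is $O(\veps^{1/L})$.

\medskip
\noindent{\bf Step 3. The overlaps are small.}
We use the same analyst with a different output. Let $\lambda=\sqrt{2\log(k|R|)}$. If the analyst completes the simulation, it outputs
\[
\cA=\{Z:\ \max_{t\in R}|\ip{\hat x_t,y(Z)}|>\lambda\},
\]
where $y$ and $v$ now correspond to the full field $\psi$. Otherwise it outputs the empty set.

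By \eqref{eq:basic}, $\|\ip{\hat x_t,v}\|_{L^2}\le C\veps$. By Lemma \ref{lem:hermite}(c) and \eqref{eq:tame}, we have $|\ip{\hat x_t,y(Z)-Z}|\le k^{-\eta/30}$ outside a set of Gaussian measure $2k^{-30}$. Since $\hat x_t$ is a unit vector, the Gaussian tail bound shows that $\cA$ has measure at most
\[
|R|\Big(\frac C\lambda e^{-\lambda^2/2}+2k^{-30}\Big)\le\frac{C}{k\sqrt{\log k}} .
\]
By Lemma \ref{lem:hide} and a union bound, $\cA$ contains a sample with probability at most $C/\sqrt{\log k}$. Finally, $\ip{\hat x_t,y(Z_i)}$ is the $i$-th entry of $Ax_t$. With Step 2, this proves Theorem \ref{thm:lower}. \qed

\subsection{Proof of Lemma \ref{lem:comp}}
We first prove an inequality for tensors. Let $\Phi$ have legs $(i,\alpha,\gamma)$ and let $V$ have legs $(i,\alpha,\beta)$. Here $i$ is a single leg, and $\alpha,\beta,\gamma$ are groups of legs, possibly empty. Let $\Phi\cdot V$ be the contraction over $i$ and $\alpha$. We claim that
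\begin{equation}\label{eq:key}
\|\Phi\cdot V\|_*\le\|\Phi\|_*\,\sup_{\|B\|\le1}\|BV\|_*,
\end{equation}
where $B$ acts on the leg $i$.

Fix a flattening $(\gamma_2\beta_2\mid\gamma_1\beta_1)$ of $\Phi\cdot V$. By duality it suffices to bound $\ip{\Phi\cdot V,W}$ for a matrix $W$ of this shape with $\|W\|_{S_4}\le1$. Take the singular value decomposition of $\Phi$ along $(\gamma_1\alpha\mid\gamma_2i)$:
\[
\Phi=\sum_s\lambda_sU_{s,\gamma_1\alpha}U'_{s,\gamma_2i}.
\]
Define matrices $G_{s,\gamma_1\alpha}=\lambda_s^{1/3}U_{s,\gamma_1\alpha}$ and $B_{s\gamma_2,i}=\lambda_s^{2/3}U'_{s,\gamma_2i}$. Then
\[
\|G\|_{S_4}\|B\|=\Big(\sum_s\lambda_s^{4/3}\Big)^{1/4+1/2}\le\|\Phi\|_* .
\]
Regrouping the sum gives
\[
\ip{\Phi\cdot V,W}=\ip{BV,X},\qquad
X_{s\gamma_2\beta_2,\ \alpha\beta_1}=\sum_{\gamma_1}G_{s,\gamma_1\alpha}W_{\gamma_2\beta_2,\gamma_1\beta_1}.
\]
The Gram matrix of $X$ is
\[
(X^\top X)_{\alpha\beta_1,\alpha'\beta_1'}=\sum_{\gamma_1,\gamma_1'}(G^\top G)_{\gamma_1\alpha,\gamma_1'\alpha'}\,(W^\top W)_{\gamma_1\beta_1,\gamma_1'\beta_1'} .
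\]
Cauchy--Schwarz in $(\gamma_1,\gamma_1')$ gives $\|X^\top X\|\le\|G^\top G\|\,\|W^\top W\|$. In other words, $\|X\|_{S_4}\le\|G\|_{S_4}\|W\|_{S_4}$. H\"older's inequality for Schatten norms now gives $|\ip{BV,X}|\le\|BV\|_*\|G\|_{S_4}$. This proves \eqref{eq:key}.

By the product formula, Lemma \ref{lem:hermite}(b), each Hermite coefficient of $F\cdot v$ is a sum of boundedly many terms. Each term is a bounded multiple of a symmetrization of some $F^{(j)}\cdot v^{(l)}$, where $\alpha$ consists of the contracted Hermite legs. Symmetrization does not increase $\|\cdot\|_*$. So \eqref{eq:key} gives (a).

For (b), use the finite Taylor expansion $F\circ(\id+v)=\sum_m\nabla^mF[v,\dots,v]/m!$. In each term, replace $v$ by $v'$ one slot at a time. Each difference is a contraction of $\nabla^mF$ with one copy of $v-v'$ and $m-1$ copies of $v$ or $v'$. Apply (a) $m$ times and use \eqref{eq:basic}. \qed

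\subsection{Proof of Lemma \ref{lem:rank}}
Let $S=F\circ(\id+v)$. Fix $j\le\deg F$ and a flattening. Let $\Pi$ project onto the column space of that flattening of $F^{(j)}$. Since $\Pi$ has rank at most $r$,
\[
\|F^{(j)}\|_{S_{4/3}}\le\|\Pi S^{(j)}\|_{S_{4/3}}+\|\Pi(F^{(j)}-S^{(j)})\|_{S_{4/3}}
\le r^{1/4}\|S^{(j)}\|+\|F^{(j)}-S^{(j)}\|_* .
\]
Maximize over flattenings, sum over $j$, and apply Lemma \ref{lem:comp}(b) with $v'=0$. We obtain
\[
\|F\|_*\le Cr^{1/4}\|S\|_{L^2}+C\veps\|F\|_* .
\]
The last term can be absorbed because $\veps\to0$. \qed

\subsection{Proof of Lemma \ref{lem:tame}}
Set $v_0=0$ and $v_{j+1}=\psi\circ(\id+v_j)$. Apply Lemma \ref{lem:comp}(b) to $F=B\psi$ and take the supremum over $B$. By induction, for each fixed $j$,
\[
[v_j]\le2\veps,\qquad[v_{j+1}-v_j]\le C_j\veps^{j+1}.
\]
Let $v=v_N$ and $\tilde y=\id+v$, where the constant $N$ is chosen at the end. Every exponent of $k$ displayed below is independent of $N$.

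Let $X(Z)$ be the Jacobian matrix of $\psi$ at $\tilde y(Z)$. By \eqref{eq:basic} and Lemma \ref{lem:comp}(b), $\|BX\|_*\le C\veps\|B\|$. By Lemma \ref{lem:comp}(a), $[Xw]\le C\veps[w]$ for any field $w$ of bounded degree. Starting from constant unit vectors $w$, we get $\|X^j\|_{L^2}\le Cn\veps^j$ for each fixed $j$.

Put $N_0=\lceil30/\eta\rceil$. By Lemma \ref{lem:hermite}(c), there is a set $\cG$ of Gaussian measure at least $1-k^{-30}$ such that, at every complex point $Z'$ within distance $2$ of $\cG$,
\[
\|\tilde y\|\le k,\qquad\|v_{N+1}-v_N\|\le k\veps^N,\qquad\|X^j\|\le k^2\veps^j\quad(j\le N_0).
\]
We take $\cG$ to be the set of all points around which these bounds hold, which is a Borel choice. At such $Z'$ the matrix $(I-X)^{-1}=(I-X^{N_0})^{-1}\sum_{j<N_0}X^j$ has operator norm at most $k^3$.

A polynomial of degree at most $2q$ and $L^2$ norm at most $k$ is bounded by $k^{C_q}$ on the complex ball of radius $2k$, together with its first two derivatives. This applies to $\psi$. So for large $N$, the map
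\[
e\longmapsto(I-X)^{-1}\big(v_{N+1}-v_N+\psi(\tilde y+e)-\psi(\tilde y)-Xe\big)
\]
is a contraction of the complex ball of radius $2k^4\veps^N$ into itself. Its fixed point satisfies $\tilde y+e=Z'+\psi(\tilde y+e)$. By uniqueness of the solution,
\[
\|y(Z')-\tilde y(Z')\|\le2k^4\veps^N .
\]

Now let $\deg P\le2q$. At the same points,
\[
|P\circ y-P\circ\tilde y|\le2k^{C_q+4}\veps^N\|P\|_{L^2}.
\]
Cauchy's estimates bound the derivatives of order at most three, within distance $1$ of $\cG$, at the cost of a further factor $Cn^{3/2}$. All flattenings of the $P^{(j)}$ have rank at most $n^q$. Lemma \ref{lem:rank} therefore gives
\[
\|P\|_{L^2}\le Cn^{q/4}\|P\circ\tilde y\|_{L^2}.
\]
In particular $P\circ y\mapsto P\circ\tilde y$ is injective. For $N$ large in terms of $q$ and $\eta$, these bounds give \eqref{eq:tame} with $L=2q^{N+1}$. \qed

\section{Exact sums hide each sample: Proof of Lemma \ref{lem:hide}}

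The notation of this appendix is local. Fix the randomness of the analyst. We may assume that $1,w_1,w_2,\dots$ are linearly independent, since the analyst can compute a redundant answer itself. Put
\[
D=k^{1-\eta},\quad\Lambda=k^{\eta/10},\quad m=\lceil\log^2k\rceil,\quad b=\Big\lfloor\frac k{3m}\Big\rfloor,\quad s=\log k,\quad\kappa=\frac s{1+s}.
\]
Then $s^2\Lambda^3D/b\to0$. Form $3b$ disjoint batches $\xi_j\in\R^{mn}$ of $m$ samples each, one of which contains $Z_1$. Divide them into three groups $I_c$, $c\in\mathbb Z/3$, of $b$ batches each. By exchangeability it suffices to treat $Z_1$.

For a smooth $f:\R^{mn}\to\R^t$, write $f_h=\ip{h,f}$. Let $J_j$ be the Jacobian matrix of $f$ at $\xi_j$, and let $\Gamma_j=J_jJ_j^\top$. Let $\cL=\Delta-\xi\cdot\nabla$. A matrix $M_j\succeq0$ \emph{dominates} $f$ at $\xi_j$ if, writing $|h|_j=(h^\top M_jh)^{1/2}$,
\[
|\cL f_h(\xi_j)|\le|h|_j,\qquad\|\nabla^rf_h(\xi')\|\le|h|_j\qquad(h\in\R^t,\ 0\le r\le3,\ \|\xi'-\xi_j\|\le1).
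\]
In that case $\Gamma_j\preceq M_j$.

For $\Xi=(\xi_1,\dots,\xi_b)$, put $F(\Xi)=\sum_jf(\xi_j)$ and $\Gamma=\sum_j\Gamma_j$. On the part of $\{F=a\}$ where $\det\Gamma>0$, let $\nu_a$ be surface measure multiplied by the standard Gaussian density and by $(\det\Gamma)^{-1/2}$. Write $|\nu_a|$ for its mass.

\begin{lem}\label{lem:move}
Let $t\le D$ and $a,\zeta\in\R^t$. Let $\Omega$ be a Borel set at each point of which there are dominating matrices $M_j$ with
\begin{equation}\label{eq:good}
\Tr M_j\le D\Lambda,\qquad\sum_jM_j\preceq3b\Lambda I,\qquad\Gamma\succeq\frac b8I,\qquad|\Gamma^{-1}\zeta|_j\le\frac{64\Lambda\sqrt D}b
\end{equation}
for all $j$. Then $\nu_a(\Omega)\le2\,|\nu_{a+\zeta}|^\kappa\,|\nu_{a-s\zeta}|^{1-\kappa}$.
\end{lem}

We first deduce Lemma \ref{lem:hide}.

\medskip
\noindent{\bf Step 1. Tests on single batches.}
Suppose the analyst makes a $t$-th request. The space $\operatorname{span}(1,w_1,\dots,w_t)$ is determined by the first $t-1$ answers. Choose a basis $1,\omega_1,\dots,\omega_t$ of it with $\E\tilde\omega_r=0$ and $\E\ip{\nabla\tilde\omega_r,\nabla\tilde\omega_{r'}}=\mathbf 1_{r=r'}$. Define
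\[
f(\xi)=m^{-1/2}\sum_{Z\in\xi}\omega(Z),\qquad\tilde f(\xi)=m^{-1/2}\sum_{Z\in\xi}\tilde\omega(Z),
\]
and define $M_j$ by
\[
h^\top M_jh=C_L\Big(\|h\|^2+|\cL\tilde f_h(\xi_j)|^2+\sum_{r=0}^L\|\nabla^r\tilde f_h(\xi_j)\|^2\Big).
\]
For a matrix $\rho\succeq0$ of trace one, batch $j$ \emph{passes the test $\rho$} if $M_j$ dominates $f$ at $\xi_j$ and
\[
\Tr(\rho M_j)\le\Lambda,\qquad\Tr(\rho\Gamma_j)\ge1/2 .
\]

A batch that is independent of $f$, $\tilde f$ and $\rho$ fails with probability at most $k^{-20}$. We check the three conditions in turn.
\begin{itemize}
\item The Poincar\'e inequality gives $\|\ip{h,\tilde\omega}\|_{L^2}\le\|h\|$. So for large $C_L$, \eqref{eq:tame} and Taylor's formula give domination whenever $\xi_j\in\cG^m$ and $\|\xi_j\|\le k$.
\item By the Hermite expansion, $\Tr(\rho M_j)$ is the squared norm of a bounded-degree polynomial with $L^2$ norm $O(1)$. Lemma \ref{lem:hermite}(a) shows that it exceeds $\Lambda$ with probability $k^{-\omega(1)}$.
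\item With $\tilde f$ in place of $f$, the quantity $\Tr(\rho\Gamma_j)$ is an average of $m$ i.i.d.\ nonnegative variables with mean $1$ and second moment $O(1)$. By Chernoff's bound and $e^{-x}\le1-x+x^2/2$, it is at least $3/4$ with probability $1-e^{-\Omega(m)}$. On $\cG^m$, returning to $f$ changes its square root by $o(1)$.
\end{itemize}

Give each batch $i$ a partner $i'\ne i$ in its own group, and put $\zeta_i=f(\xi_i)-f(\xi_{i'})$. Let $\beta=1/(D\Lambda)$. At time $t$, batch $j\in I_c$ takes the tests obtained by normalizing
\begin{equation}\label{eq:tests}
I,\qquad\exp\Big(\beta\sum_{l\in I_c,\,l<j}M_l\Big),\qquad\exp\Big(-\beta\sum_{l\in I_c,\,l<j}\Gamma_l\Big),\qquad u_{ij}u_{ij}^\top\quad(i\in I_{c-1}).
\end{equation}
Here $u_{ij}=\big(\sum_{l\in I_c\setminus\{j\}}\Gamma_l\big)^\dagger\zeta_i$, and zero matrices are omitted. Given the first $t-1$ answers, these matrices involve neither $\xi_j$ nor the group $I_{c+1}$. Let $G_t$ be the event that a $t$-th request is made and all tests at time $t$ are passed. Let $G_0$ be the whole space.

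\medskip
\noindent{\bf Step 2. The tests imply \eqref{eq:good}.}
We claim that on $G_t$, the group $I_c$ satisfies \eqref{eq:good} with $\zeta=\zeta_i$, for every $i\in I_{c-1}$. The first test gives $\Tr M_j\le D\Lambda$ for all batches. Hence $\|\zeta_i\|\le2\sqrt{D\Lambda}$.

For the next two bounds we use the matrix multiplicative weights argument, as in \cite{AK}. If $0\preceq X\preceq I$, then $e^X\preceq I+2X$ and $e^{-X}\preceq I-X/2$. Apply the Golden--Thompson inequality $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$ one batch at a time. The second and third tests give
\[
\Tr\exp\Big(\beta\sum_jM_j\Big)\le De^{2\beta b\Lambda},\qquad\Tr\exp(-\beta\Gamma)\le De^{-\beta b/4}.
\]
Since $D\Lambda\log D=o(b)$, we get $\sum_jM_j\preceq3b\Lambda I$ and $\Gamma\succeq bI/8$.

It follows that $\Gamma-\Gamma_j\succeq bI/16$, and so $\|u_{ij}\|\le32\sqrt{D\Lambda}/b$. We have
\[
\Gamma^{-1}\zeta_i=u_{ij}-\Gamma^{-1}\Gamma_ju_{ij},\qquad\|\Gamma_ju_{ij}\|\le\sqrt{D\Lambda}\,|u_{ij}|_j,\qquad|h|_j\le\sqrt{D\Lambda}\,\|h\| .
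\]
With the last test, these give
\[
|\Gamma^{-1}\zeta_i|_j\le(1+8D\Lambda/b)\,|u_{ij}|_j\le2\sqrt\Lambda\,\|u_{ij}\|\le64\Lambda\sqrt D/b .
\]

\medskip
\noindent{\bf Step 3. Deleting a batch.}
Fix $i\in I_{c-1}$. Let $\Xi$ be the group $I_c$, and let $O$ be all the other data. For $\theta\in\{0,1,-s\}$, let $\P_\theta$ describe the run in which batch $i$ has weight $1-\theta$ and batch $i'$ has weight $1+\theta$ in every answer. The data remain i.i.d.\ Gaussian. Thus $\P_0=\P$, and under $\P_1$ the answers do not involve $\xi_i$.

We claim that, for each event $E$ defined by the first $t$ answers and $O$,
\begin{equation}\label{eq:delete}
\P(G_t\cap E)\le2\,\P_1(E)^\kappa .
\end{equation}
This is trivial for $t=0$. For $t\ge1$, condition on $O$. A sequence $z\in\R^t$ of answers determines $w_1,\dots,w_t$. Let $S^z(\Xi)\in\R^t$ be the contribution of $\Xi$ to these sums. Run $\theta$ produces $z$ exactly when $\Xi$ lies on a certain level set of $S^z$. Let $\nu_\theta^z$ be the measure on the regular part of this level set, defined as $\nu_a$ was for $F$. For Borel sets $\Omega^z$ of regular points,
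\begin{equation}\label{eq:coarea}
\P_\theta(z\in B,\ \Xi\in\Omega^z\mid O)=\int_B\nu^z_\theta(\Omega^z)\,dz .
\end{equation}
To see this, use induction on $t$. Once $z_1,\dots,z_{t-1}$ are fixed, so is $w_t$. We can then apply the coarea formula to the $t$-th sum on the previous level set. The Gram determinants multiply as required.

The map $F$ from Step 1 is an invertible affine function of $S^z$. Under this function, the three level sets become $\{F=a+\theta\zeta_i\}$ for a common $a$. The three measures change by a common factor. Let $\Omega^z$ be the set of $\Xi$ for which all tests at time $t$ are passed. Step 2 and Lemma \ref{lem:move} give
\[
\nu_0^z(\Omega^z)\le2\,|\nu_1^z|^\kappa\,|\nu_{-s}^z|^{1-\kappa}.
\]
Integrate over those $z$ for which $E$ holds, and use H\"older's inequality. By \eqref{eq:coarea}, the integral of $|\nu_1^z|$ is at most $\P_1(E\mid O)$, and that of $|\nu^z_{-s}|$ is at most $1$. Averaging over $O$ with Jensen's inequality proves \eqref{eq:delete}.

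\medskip
\noindent{\bf Step 4. Conclusion.}
Consider the event that batch $j\in I_c$ fails a given test at time $t$. It is defined by the first $t-1$ answers and the data outside $I_{c+1}$. Apply \eqref{eq:delete} at time $t-1$, with $j$ as the deleted batch. In the modified run $\xi_j$ is independent of the test. By Step 1, the probability that $G_{t-1}$ holds and this test fails is at most $2k^{-20\kappa}\le2k^{-10}$. There are at most $k^3$ tests over all times. Considering the first failure, we see that some test fails with probability at most $2k^{-7}$.

Let $E_t$ be the event that the analyst stops after exactly $t$ answers and $Z_1\in\cA$. Delete the batch containing $Z_1$. Then $\sum_t\P_1(E_t)\le\pi$, by independence. By \eqref{eq:delete} and H\"older's inequality,
\[
\P(Z_1\in\cA)\le2k^{-7}+2\sum_{t\le D}\P_1(E_t)^\kappa\le2k^{-7}+2k^{1-\kappa}\pi^\kappa .
\]
Since $k^{1-\kappa}\le e$ and $\pi^\kappa\le e^6(\pi+k^{-6})$, Lemma \ref{lem:hide} follows. \qed

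\subsection{Proof of Lemma \ref{lem:move}}
Let $\theta\in\{1,-s\}$. We move each $\Xi\in\Omega$ along the normal space of its level set, so that $F$ increases by $\theta\zeta$. Put $u=\Gamma^{-1}\zeta$ and $\alpha=64|\theta|\Lambda\sqrt D/b$. Then
\[
\alpha\Lambda\sqrt D=o(1),\qquad b\Lambda\alpha^2=o(1).
\]
By \eqref{eq:good}, for all $e,e'\in\R^t$,
\begin{equation}\label{eq:sums}
|e|_j\le\sqrt{D\Lambda}\,\|e\|,\qquad\sum_j|e|_j\le2b\sqrt\Lambda\,\|e\|,\qquad\sum_j|e|_j|e'|_j\le3b\Lambda\|e\|\|e'\| .
\end{equation}

\medskip
\noindent{\bf The map.}
For $h\in\R^t$ let $X_j=J_j^\top h$, so that $\|X_j\|\le|h|_j$. Write
\[
F(\Xi+X)=F(\Xi)+\Gamma h+\mathcal R(h).
\]
Consider the ball $\|h-\theta u\|\le64\sqrt\Lambda\,\alpha^2$. On it, $|h|_j\le\alpha+64\Lambda\sqrt D\alpha^2\le2\alpha$. Taylor's formula gives $|\ip{e,\mathcal R(h)}|\le\frac12\sum_j|e|_j(2\alpha)^2$. Hence $\|\Gamma^{-1}\mathcal R(h)\|\le32\sqrt\Lambda\,\alpha^2$.

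Let $J_j'$ be the Jacobian matrix of $f$ at $\xi_j+X_j$. The derivative of $\mathcal R$ is $E_2=\sum_j(J_j'-J_j)J_j^\top$. We have $|e^\top E_2e'|\le2\alpha\sum_j|e|_j|e'|_j$, so $\|\Gamma^{-1}E_2\|_\op=O(\alpha\Lambda)=o(1)$.

Thus $h\mapsto\theta u-\Gamma^{-1}\mathcal R(h)$ has a unique fixed point in the ball, and this point is interior. With this $h$, set $\Psi(\Xi)=\Xi+X$. By the implicit function theorem and uniqueness, near each point of $\Omega$ the map $\Psi$ is the restriction of a smooth map satisfying
\begin{equation}\label{eq:shift}
F\circ\Psi=F+\theta\zeta .
\end{equation}

\medskip
\noindent{\bf Injectivity.}
Suppose $\Xi,\bar\Xi\in\Omega\cap\{F=a\}$ have the same image. Put $V=\bar\Xi-\Xi=X-\bar X$, so that $\|V_j\|\le4\alpha$. Expanding $\ip{h,F(\bar\Xi)-F(\Xi)}=0$ around $\Xi$ gives $|\ip{X,V}|\le\alpha\|V\|^2$. Symmetrically, $|\ip{\bar X,V}|\le\alpha\|V\|^2$. Hence $\|V\|^2\le2\alpha\|V\|^2$, and $V=0$.

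\medskip
\noindent{\bf The Jacobian.}
Let $J=(J_1,\dots,J_b)$ and $J'=(J_1',\dots,J_b')$. Let $H$ be block diagonal with blocks $H_j=\nabla^2f_h(\xi_j)$, so that $\|H_j\|\le2\alpha$. The derivative of $\Psi$ is $\partial\Psi=I+H+J^\top\partial h$. By \eqref{eq:shift}, $J'\partial\Psi=J$. Therefore $\partial h=(J'J^\top)^{-1}(J-J'(I+H))$, and the matrix determinant lemma gives
\[
\det\partial\Psi=\det(I+H)\,\frac{\det\big(J(I+H)^{-1}J^\top\big)}{\det(J'J^\top)}
=\det(I+H)\,\frac{\det(I+\Gamma^{-1}E_1)}{\det(I+\Gamma^{-1}E_2)} .
\]
Here $E_1=J\big((I+H)^{-1}-I\big)J^\top$. By \eqref{eq:sums}, $\|\Gamma^{-1}E_1\|_\op=O(\alpha\Lambda)$ as well. So for $r=1,2$,
\[
\log\det(I+\Gamma^{-1}E_r)=\Tr(\Gamma^{-1}E_r)+O(D\Lambda^2\alpha^2).
\]

Let $\dot J_j$ be the derivative of the Jacobian matrix of $f$ at $\xi_j$ in the direction $X_j$. Within distance $1$ of $\xi_j$, the first three derivatives of $f$ have Frobenius norm at most $\sqrt{D\Lambda}$. Consequently,
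\begin{align*}
\Tr(\Gamma^{-1}E_1)&=-\sum_j\Tr(\Gamma^{-1}J_jH_jJ_j^\top)+O(D\Lambda\alpha^2),\\
\Tr(\Gamma^{-1}E_2)&=\sum_j\Tr(\Gamma^{-1}\dot J_jJ_j^\top)+O(D\Lambda\alpha^2).
\end{align*}
Also $\log\det(I+H)=\Tr H+O(b\alpha^2)$ and $\|X\|^2\le4b\alpha^2$.

The logarithm of the Jacobian of $\Psi$ relative to Gaussian measure is
\[
\ell_\theta=-\ip{\Xi,X}-\tfrac12\|X\|^2+\log\det\partial\Psi .
\]
Since $D\Lambda\le b$, the estimates above give $\ell_\theta=\lambda(h)+O(b\Lambda\alpha^2)$, where
\[
\lambda(h)=\sum_j\Big(\cL f_h(\xi_j)-\Tr(\Gamma^{-1}J_jH_jJ_j^\top)-\Tr(\Gamma^{-1}\dot J_jJ_j^\top)\Big).
\]
For fixed $\Xi$, this is a linear function of $h$ that does not depend on $\theta$. It satisfies
\[
|\lambda(e)|\le(1+16D\Lambda/b)\sum_j|e|_j=O(b\sqrt\Lambda\,\|e\|).
\]
Taking $e=h-\theta u$, we conclude that, uniformly on $\Omega$,
\[
\ell_\theta=\theta\lambda(u)+O(b\Lambda\alpha^2)=\theta\lambda(u)+o(1).
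\]

\medskip
\noindent{\bf Combining the two maps.}
Since $\kappa=s(1-\kappa)$, the linear terms cancel:
\[
\kappa\ell_1+(1-\kappa)\ell_{-s}=o(1).
\]
By \eqref{eq:shift}, injectivity and change of variables between level sets, $\int_\Omega e^{\ell_\theta}d\nu_a\le|\nu_{a+\theta\zeta}|$. H\"older's inequality now gives
\[
\nu_a(\Omega)\le2\int_\Omega e^{\kappa\ell_1+(1-\kappa)\ell_{-s}}\,d\nu_a\le2\,|\nu_{a+\zeta}|^\kappa\,|\nu_{a-s\zeta}|^{1-\kappa}.
\]
This proves the lemma. \qed

\section{A matching algorithm: Proof of Theorem \ref{thm:upper}}\label{app:upper}

The algorithm takes a leading eigenvector of a randomly weighted flattening. This is a standard idea in tensor decomposition; see \cite{BCMV,MSS}. We apply it to a thin subtensor in order to save queries.

Let $\ell=\log k$, $r=\lceil(k/d)\ell^{13}\rceil$ and $g_i=\sqrt d\,a_i$. Choose disjoint sets $S,S'\subseteq\{2,\dots,d\}$ of sizes $r$ and $\lfloor d/2\rfloor$. This is possible for large $d$. Put $N=|S||S'|\ge k\ell^{13}/3$, and define
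\[
b_i=N^{-1/2}\,g_i|_S\otimes g_i|_{S'},\qquad\lambda_i=g_i(1)^{p-4},\qquad M=\sum_i\lambda_ib_ib_i^\top .
\]
The algorithm runs $\lceil\ell^4\rceil$ steps of the matrix power method on $M$ from a Gaussian start, and obtains a unit vector $v$. It outputs the rescaling of
\[
x=\sum_i\ip{b_i,v}^2g_i(1)^{p-5}a_i .
\]

\medskip
\noindent{\bf Number of queries.}
Let $\mathsf e_j$ be the standard basis. Write $v=\sum_{j\in S}\mathsf e_j\otimes v_j$, with each $v_j$ supported on $S'$. Up to known scalar factors, block $l$ of $Mv$ and the vector $x$ are
\[
\sum_{j\in S}\bT(I,\mathsf e_l,\mathsf e_j,v_j,\mathsf e_1,\dots,\mathsf e_1)\big|_{S'}
\qquad\text{and}\qquad
\sum_{j,l\in S}\bT(I,\mathsf e_j,v_j,\mathsf e_l,v_l,\mathsf e_1,\dots,\mathsf e_1),
\]
with $p-4$ and $p-5$ copies of $\mathsf e_1$ respectively. Each multiplication by $M$, and the final step, thus costs $O(r^2)$ queries. The total is $O(r^2\ell^4)=O((k/d)^2\ell^{30})$.

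\medskip
\noindent{\bf Correctness.}
Let $\hat b_i=b_i/\|b_i\|$. The vectors $\sqrt N\hat b_i$ are independent and isotropic. For $i\ne j$, the variable $\sqrt N\ip{\hat b_i,\hat b_j}$ is a product of two $O(1)$-subgaussian variables. So $\mu\le Ck\ell^2$ in Lemma \ref{lem:ver}, and the expected operator norm distance of their normalized Gram matrix from $I$ is $O(\ell^{-5})$. Also $\max_i|\|b_i\|-1|=O(\sqrt{\ell/r})=O(\ell^{-6})$ with high probability.

Hence $B=(b_1,\dots,b_k)$ satisfies $\|B^\top B-I\|_\op\le\ell^{-4}$ with high probability. Its polar factor $U$ has orthonormal columns, and $\|B-U\|_\op\le\ell^{-4}$. Let $i_*$ maximize $|g_i(1)|$. Then
\[
\|M-U\operatorname{diag}(\lambda)U^\top\|_\op\le3\ell^{-4}|\lambda_{i_*}| .
\]
The largest of the $|g_i(1)|$ is $(1+o_P(1))\sqrt{2\ell}$. Its distance to the second largest, multiplied by $\sqrt{2\ell}$, converges in law to a standard exponential variable. So with high probability $|\lambda_i|\le(1-\ell^{-2})|\lambda_{i_*}|$ for all $i\ne i_*$.

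By Weyl's inequality, the eigenvalue of $M$ of largest modulus is simple, and all others are smaller in modulus by a factor $1-\ell^{-2}/2$. By the Davis--Kahan theorem, its unit eigenvector is within $O(\ell^{-2})$ of $\pm U\mathsf e_{i_*}$. The normalized Gaussian start has overlap at least $1/N\ge k^{-2}$ with this eigenvector, with high probability. After $\lceil\ell^4\rceil$ steps we therefore have $\|B^\top v\mp\mathsf e_{i_*}\|=o(1)$.

Finally, $|g_i(1)|\le|g_{i_*}(1)|$ for all $i$, and $\|a_i\|=1+o(1)$ uniformly in $i$ with high probability. It follows that $\|g_{i_*}(1)^{5-p}x-a_{i_*}\|=o(1)$. \qed

\section{Gaussian conditioning: Proof of Lemma \ref{lem:cond}}\label{app:cond}

Let $G=\sqrt d\,A$ and $Y_s=Ge_s$. We reveal $Ge_{2t-1}$, $G^\top\hat f_t$ and $Ge_{2t}$, in this order, in round $t$. Each revealed quantity is a linear function of $G$ chosen from the past. Hence, if $G$ has been revealed on a subspace $E$ and $G^\top$ on a subspace $F$, the conditional law of $\Pi_F^\perp G\Pi_E^\perp$ is that of $\Pi_F^\perp G'\Pi_E^\perp$, for an independent copy $G'$.

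Before round $t$, let $E=\operatorname{span}(e_1,\dots,e_{2t-2})$ and $F=\operatorname{span}(f_1,\dots,f_{t-1})$. Assume inductively that $G^\top F\subseteq E$. Then $Ge_{2t-1}$ is orthogonal to $F$, so it has the law of $\Pi_F^\perp g_{2t-1}$. This determines $Ax_t$ and $f_t$.

Let $E'=\operatorname{span}(E,e_{2t-1})$. The coordinates of $G^\top f_t$ in $E'$ are $\ip{Y_s,f_t}$. Its remaining part is $\|f_t^\perp\|h_t$, where $h_t=\Pi_{E'}^\perp G^\top\hat f_t$. If $\hat f_t\ne0$, then $h_t$ is a standard Gaussian on the orthogonal complement of $E'$. If $\hat f_t=0$, we instead draw $h_t$ independently with this law.

Finally, $Ge_{2t}$ is orthogonal to $F$, and its component along $\hat f_t$ is $\|h_t\|\hat f_t$. Its remaining part is a standard Gaussian orthogonal to $f_1,\dots,f_t$. Since $G^\top f_t\in\operatorname{span}(E',e_{2t})$, the induction continues. \qed

\section{Supporting lemmas}

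\begin{lem}[Gaussian polynomials]\label{lem:hermite}
Let $F$ be a polynomial of degree at most $L$ on $\R^n$, with values in a Euclidean space. Then $\|F\|_{L^2}^2=\sum_jj!\|F^{(j)}\|^2$, and the following hold.
\begin{enumerate}
\item[(a)] For $r\ge2$, $\|F\|_{L^r}\le(r-1)^{L/2}\|F\|_{L^2}$.
\item[(b)] Let $H_j(Z)$ be the $j$-th Hermite tensor, so that $F=\sum_j\ip{F^{(j)},H_j}$. For symmetric tensors $\Phi,V$ of orders $j,l$,
\[
\ip{\Phi,H_j}\ip{V,H_l}=\sum_{r\le\min(j,l)}r!\binom jr\binom lr\ip{\Phi\otimes_rV,H_{j+l-2r}},
\]
where $\otimes_r$ contracts $r$ pairs of legs.
\item[(c)] Fix $L$ and $\eta$, and let $k$ be large. Outside a set of $Z$ of Gaussian measure $k^{-40}$, we have $\|F(Z')\|\le k^{\eta/20}\|F\|_{L^2}$ for all $Z'\in\mathbb C^n$ with $\|Z'-Z\|\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
The norm identity, hypercontractivity (a) and the product formula (b) are classical \cite{Jan}. For (c), Taylor's formula gives $\|F(Z')\|\le C\sum_{r\le L}\|\nabla^rF(Z)\|$. The norm identity gives $\|\nabla^rF\|_{L^2}\le C\|F\|_{L^2}$. Now apply (a) and Markov's inequality with a large fixed moment.
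\end{proof}

\begin{lem}[Anti-concentration, \cite{CW}]\label{lem:CW}
If $P\ne0$ is a real polynomial of degree at most $L$ and $Z$ is standard Gaussian, then $\P(|P(Z)|\le\tau\|P\|_{L^2})\le CL\tau^{1/L}$ for all $\tau>0$, with an absolute constant $C$.
\end{lem}

\begin{lem}[Independent columns, Theorem 5.62 of \cite{Ver}]\label{lem:ver}
Let $X\in\R^{N\times k}$, with $N\ge k\ge2$, have independent isotropic columns $X_i$ of norm $\sqrt N$. Put $\mu=N^{-1}\E\max_i\sum_{j\ne i}\ip{X_i,X_j}^2$. Then
\[
\E\|N^{-1}X^\top X-I\|_\op\le C\sqrt{\mu\log k/N},
\]
with an absolute constant $C$.
\end{lem}

\end{document}
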